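# A Sharp Moreau–Rockafellar Type Theorem for Continuous Convex Functions on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

Let $K$ be a compact convex subset of a real locally convex space, $A(K)$ the space of continuous affine functions on $K$, and $x\in K$. We show that $\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x)$ for all continuous convex $f_1,f_2\colon K\to\mathbb R$ if and only if two conditions hold. Every member of $A(K)$ must be a continuous linear functional plus a constant, and $A(K)$ must have a countable monotone interpolation property at $x$. On the probability measures over a compact space $T$, the formula is therefore valid exactly when $T$ is an $F$-space. In a dual Banach space $Z^*$, with the $w^*$-topology and subgradients in $Z$, it is valid on all compact convex sets with affine hull $Z^*$ exactly when $Z$ contains no copy of $c_0$. It is valid on all those with closed affine hull exactly when $Z^*$ contains no copy of $\ell^1$. For convex set functions having $w^*$-continuous extensions, we replace the relative interior hypothesis of Lai and Lin by a strictly weaker one, which is necessary and sufficient for both the sum formula and the Kuhn–Tucker theorem.

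## 1. INTRODUCTION

Let $E$ be a real Hausdorff locally convex space with dual $E'$, and let $K\subset E$ be nonempty, compact and convex. For $f\colon K\to\mathbb R$ and $x\in K$ put

$$\partial f(x)=\{l\in E'\mid l(y-x)\le f(y)-f(x)\ \text{for all } y\in K\}.$$

We study the formula

$$\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x).\tag{MR}$$

We say that (MR) *holds at $x$* if it is true for all convex $f_1,f_2\colon K\to\mathbb R$ that are continuous in the relative topology of $K$. It *holds on $K$* if it holds at every point. The formula for $n$ summands then follows by induction.

The question comes from the theory of convex set functions begun by Morris [14]. Chou, Hsia, and Lee [6] passed from a convex family $\mathscr S$ of measurable sets to its $w^*$-closure $\bar{\mathscr S}$ in $L^\infty$. Lai and Lin [13, Theorem 9] stated (MR) for $w^*$-continuous convex functions on $\bar{\mathscr S}$, assuming that this set has a relative interior point for the norm. Their proof appeals to the Banach space theorem, which gives subgradients in $(L^\infty)^*$, whereas subgradients of set functions belong to $L^1$. Zălinescu [19] has given a critical account of the literature on convex set functions.

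The distinction matters. By the theorem of Attouch and Brezis [2], if a $w^*$-compact convex set $K\subset Z^*$ has a norm closed affine hull, then the formula is true with subgradients in $Z^{**}$. Now take $\Delta=\{t\in\ell^1\mid t\ge0,\ \sum t_n\le1\}$, whose affine hull is all of $\ell^1=c_0^*$, and the $w^*$-continuous convex functions

$$h_1(t)=1-t_1-\sum_{n=2,4,\dots}\min(t_n,2^{-n}),\qquad h_2(t)=-\sum_{n=3,5,\dots}\min(t_n,2^{-n}).\tag{1}$$

Their sum is nonnegative on $\Delta$ and vanishes at the unit vector $e_1$. Put $\eta_n=0$ for even $n$ and $\eta_n=1$ for odd $n$. Then

$$h_1=-h_2=s\eta_n\quad\text{at }(1-s)e_1+se_n\qquad(n\ge2,\ 0\le s\le2^{-n}).\tag{2}$$

If $z\in\partial h_1(e_1)$ and $-z\in\partial h_2(e_1)$, then $z_n-z_1=\eta_n$ for $n\ge2$. This is impossible for $z\in c_0$.

The general results known to us do not decide on which sets (MR) holds. The classical hypothesis of continuity in $E$ is unavailable, because $K$ has no interior when $E$ is infinite-dimensional. The sandwich theorems of Noll [15] concern Fréchet spaces. Closedness conditions such as that of Boţ and Wanka [5] are imposed on the individual pair of functions. Edwards' theorem [7] inserts a continuous affine function between a convex function and a larger concave function on a simplex, while (MR) requires the opposite order.

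In this paper we determine the pairs $(K,x)$ for which (MR) holds (Theorem 4). The answer is an interpolation property of the ordered space of continuous affine functions. For instance, (MR) fails at every probability measure on $[0,1]$, but it holds on the probability measures on $\beta\mathbb N$ and on the state space of the Calkin algebra. In Section 4 we show that a relative interior point suffices in every dual Banach space, and we find the spaces in which a condition on the affine hull can replace it. In Section 5 we obtain the exact hypothesis for the sum formula and the Kuhn–Tucker theorem of [13], for set functions with $w^*$-continuous extensions.

## 2. DEFINITIONS AND BASIC PROPERTIES FOR AFFINE FUNCTIONS

We give $A(K)$ the supremum norm and the pointwise order. We use the following standard facts [1, Corollaries I.1.4 and I.1.5, and Section I.2].

- **(A1)** The subspace $E'|_K+\mathbb R$ is dense in $A(K)$.
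- **(A2)** A real lower semicontinuous (l.s.c.) affine function on $K$ is the pointwise limit of an increasing net in $A(K)$. The same holds for upper semicontinuous (u.s.c.) affine functions and decreasing nets.
- **(A3)** Every Radon probability measure on $K$ has a barycenter in $K$. Consequently every bounded linear functional on a subspace of $A(K)$ is a linear combination of point evaluations.

**DEFINITION 1.** Put $A_x=\{a\in A(K)\mid a(x)=0\}$. The *intrinsic subdifferential* of $f\colon K\to\mathbb R$ at $x$ is

$$\partial_Af(x)=\{a\in A_x\mid a\le f-f(x)\}.$$

We write $(\mathrm{MR}_A)$ for (MR) with $\partial_A$ in place of $\partial$.

In both formulas the inclusion $\supset$ is trivial. Define $R_x\colon E'\to A_x$ by $(R_xl)(y)=l(y-x)$, so that $\partial f(x)=R_x^{-1}(\partial_Af(x))$. The map $R_x$ is onto exactly when

$$A(K)=E'|_K+\mathbb R.\tag{3}$$

Hence, under (3), the formulas (MR) and $(\mathrm{MR}_A)$ are equivalent for any given pair of functions.

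**DEFINITION 2.** A *nest* is a pair of sequences in $A(K)$ such that

$$a_1\le a_2\le\cdots\le b_2\le b_1.$$

It *closes at $x$* if $b_n(x)-a_n(x)\to0$. An *interpolant* of the nest is a function $c\in A(K)$ with $a_n\le c\le b_n$ for all $n$.

**DEFINITION 3.** A *positive series* is a series $\sum u_n$ of nonnegative members of $A(K)$ that converges at every point of $K$. The set $K$ has the *Dini property* if every positive series converges uniformly.

The sum of a positive series is bounded. Indeed, if it exceeded $2^k$ at a point $y_k$ for every $k$, it would be infinite at the barycenter of $\sum2^{-k}\delta_{y_k}$. The Dini property thus says that the positive cone of $A(K)$ is regular in the sense of Krasnosel'skii [12].

Our first lemma is a variant of the sandwich theorems for cones due to Roth, Tix and Keimel (see [11, 17]). We include a direct proof.

**LEMMA 1.** *Let $g\le f$ be real functions on $K$, where $g$ is concave and $f$ is convex and u.s.c. Then there is a u.s.c. affine function $\varphi$ with $g\le\varphi\le f$.*

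*Proof.* We first show that some affine function lies between $f$ and any given real concave function $h\le f$.

Let $C\subset K$ be a polytope. The convex sets $\{(y,t)\mid y\in C,\ t>f(y)\}$ and $\{(y,t)\mid y\in C,\ t<h(y)\}$ are disjoint, so a hyperplane of the finite-dimensional space $\operatorname{aff}C\times\mathbb R$ separates them. It is not vertical, since both sets project onto $C$. Thus the members of the compact space $\prod_{y\in K}[h(y),f(y)]$ that are affine on $C$ form a nonempty closed set. These sets have the finite intersection property as $C$ varies, and any common member is affine on $K$.

The supremum of a chain of affine functions between $g$ and $f$ is again such a function. By Zorn's lemma there is a maximal one, $\varphi$. Let $\hat\varphi$ be its u.s.c. hull. The hypograph of $\hat\varphi$ is the closure of that of $\varphi$, so $\hat\varphi$ is concave. Also $\varphi\le\hat\varphi\le f$, because $f$ is u.s.c. The first part gives an affine function between $\hat\varphi$ and $f$. By maximality it equals $\varphi$, and so $\varphi=\hat\varphi$. Q.E.D.

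**LEMMA 2.** *If $f$ and $g$ in Lemma 1 are both continuous, then there is a nest with*

$$g\le\sup_n a_n\le\inf_n b_n\le f.\tag{4}$$

*Proof.* Suppose first that $K$ is metrizable. Take $\varphi$ from Lemma 1. Applying that lemma again to $-\varphi\le-g$, we get an l.s.c. affine function $\psi$ with

$$g\le\psi\le\varphi\le f.$$

By (A2), $\psi$ is the supremum of an increasing net $(a_\alpha)$ in $A(K)$. For each rational $q$, countably many of the open sets $\{a_\alpha>q\}$ cover $\{\psi>q\}$. Since the net is increasing, we can select an increasing sequence $(a_n)$ with supremum $\psi$. In the same way $\varphi$ is the infimum of a decreasing sequence $(b_n)$, and (4) follows.

In general, polynomials in members of $E'|_K$ are dense in $C(K)$ by the Stone–Weierstrass theorem. Hence there are $l_1,l_2,\ldots\in E'$ such that $f$ and $g$ are constant on the fibers of $\pi=(l_k)\colon K\to\mathbb R^{\mathbb N}$. The map $\pi$ is an affine quotient map onto the metrizable compact convex set $\pi(K)$. Therefore $f=f_0\circ\pi$ and $g=g_0\circ\pi$, where $g_0\le f_0$ are continuous, $f_0$ is convex and $g_0$ is concave. Compose a nest for $f_0,g_0$ with $\pi$. Q.E.D.

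The next lemma goes in the reverse direction. It shows that a continuous convex function can have the same subdifferential at a point as a discontinuous affine function.

**LEMMA 3.** *Let a sequence $(b_n)$ in $A(K)$ decrease pointwise to a real function $\varphi$, and let $x\in K$. There is a continuous convex function $f\ge\varphi$ on $K$ such that*

$$f(x)=\varphi(x)\qquad\text{and}\qquad\partial_Af(x)=\partial_A\varphi(x).$$

*Proof.* Put $u_n=b_n-b_{n+1}\ge0$ and

$$f=b_1-\sum_{n=1}^\infty\min\bigl(u_n,\ u_n(x)+2^{-n}\bigr).$$

The terms of the series are continuous and concave. It converges uniformly because $\sum u_n(x)<\infty$. Thus $f$ is continuous and convex, $f\ge b_1-\sum u_n=\varphi$, and $f(x)=\varphi(x)$. This gives $\partial_A\varphi(x)\subset\partial_Af(x)$.

Conversely, let $c\in\partial_Af(x)$ and $y\in K$. For $0<s\le1$,

$$c(y)\le\frac{f(x+s(y-x))-f(x)}{s}=b_1(y)-b_1(x)-\sum_{n=1}^\infty\min\Bigl(u_n(y)-u_n(x),\frac{2^{-n}}s\Bigr).$$

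The $n$th term is bounded in absolute value by $u_n(y)+u_n(x)$, which is summable. Letting $s\to0$, we obtain $c(y)\le\varphi(y)-\varphi(x)$ by dominated convergence. Q.E.D.

## 3. THE MOREAU–ROCKAFELLAR THEOREM ON A COMPACT CONVEX SET

**THEOREM 4.** *Let $x\in K$.*

(i) *$(\mathrm{MR}_A)$ holds at $x$ if and only if every nest that closes at $x$ has an interpolant.*

(ii) *(MR) holds at $x$ if and only if (3) holds and every nest that closes at $x$ has an interpolant.*

*Proof.* (i) Assume the interpolation condition. Let $f_1,f_2$ be continuous and convex, and let $a\in\partial_A(f_1+f_2)(x)$. Put

$$f=f_1-f_1(x),\qquad g=a-f_2+f_2(x).\tag{5}$$

Then $g\le f$ and $g(x)=f(x)=0$. The nest of Lemma 2 therefore closes at $x$, and any interpolant $c$ satisfies $g\le c\le f$. This means that $c\in\partial_Af_1(x)$ and $a-c\in\partial_Af_2(x)$.

Conversely, assume $(\mathrm{MR}_A)$ at $x$, and take a nest that closes at $x$. Put $\psi=\sup a_n$ and $\varphi=\inf b_n$. After subtracting a constant we have $\psi(x)=\varphi(x)=0$. Lemma 3, applied to $(b_n)$ and to $(-a_n)$, gives continuous convex functions $f_1\ge\varphi$ and $f_2\ge-\psi$ that vanish at $x$. Their sum is nonnegative, so

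$$0\in\partial_A(f_1+f_2)(x)=\partial_Af_1(x)+\partial_Af_2(x)=\partial_A\varphi(x)+\partial_A(-\psi)(x).$$

Hence some $c\in A(K)$ satisfies $c\le\varphi$ and $-c\le-\psi$. It is an interpolant.

(ii) In view of (i) and the observation following (3), it remains to show that (MR) at $x$ implies (3). Given $a\in A(K)$, apply (MR) to $f_1=a$ and $f_2=-a$. We get $l\in\partial a(x)$ with $-l\in\partial(-a)(x)$, and then $R_xl=a-a(x)$. Q.E.D.

Let $P(T)$ be the set of Radon probability measures on a nonempty compact Hausdorff space $T$, regarded in $E=(C(T)^*,w^*)$. Then $A(P(T))=C(T)=E'$ with the usual order, so (3) holds. Recall that $T$ is an *$F$-space* if disjoint cozero sets in $T$ have disjoint closures. Examples are $\beta\mathbb N$ and $\beta\mathbb N\setminus\mathbb N$.

**THEOREM 5.** *(MR) holds on $P(T)$ if and only if $T$ is an $F$-space. It fails at every point of $P([0,1])$.*

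*Proof.* Seever [18] proved that if $T$ is an $F$-space, then every nest in $C(T)$ has an interpolant. So Theorem 4 gives sufficiency.

For necessity, let $p,q\in C(T)$ be nonnegative with disjoint nonempty cozero sets. The nest

$$a_n=\min(np,1),\qquad b_n=1-\min(nq,1)\tag{6}$$

closes at $\delta_t$ whenever $p(t)>0$. An interpolant equals $1$ on $\{p>0\}$ and $0$ on $\{q>0\}$, so these sets have disjoint closures.

Finally, given $\nu\in P([0,1])$, choose $t\in(0,1)$ with $\nu(\{t\})=0$. Take $p(s)=(s-t)^+$ and $q(s)=(t-s)^+$ in (6). Then $b_n-a_n$ decreases to $\chi_{\{t\}}$, so the nest closes at $\nu$. It has no continuous interpolant. Q.E.D.

Next let $K$ be the state space of a unital $C^*$-algebra $M$, regarded in the space of Hermitian functionals with the $w^*$-topology. By Kadison's representation, $A(K)$ is the self-adjoint part of $M$ with its usual order, so (3) holds again. The algebra $M$ is called *$SAW^*$* if for all $p,q\ge0$ with $pq=0$ there is $0\le c\le1$ with $cp=p$ and $cq=0$.

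**THEOREM 6.** *(MR) holds on the state space of every von Neumann algebra, and on that of the corona of every nonunital $\sigma$-unital $C^*$-algebra. If it holds on the state space of a unital $C^*$-algebra $M$, then $M$ is $SAW^*$.*

*Proof.* In a von Neumann algebra the strong limit of $(a_n)$ is an interpolant. In such a corona every nest has an interpolant by a theorem of Olsen and Pedersen [16] (see also [8, Theorem 1]). Thus Theorem 4 applies.

For the last assertion we may assume $\|p\|=\|q\|=1$. The nest $a_n=p^{1/n}$, $b_n=1-q^{1/n}$ closes at any state taking the value $1$ at $p$. An interpolant $c$ satisfies $0\le c\le1$ and

$$0\le p(1-c)p\le p(1-p^{1/n})p\to0,\qquad 0\le qcq\le q(1-q^{1/n})q\to0.$$

Hence $(1-c)p=0$ and $cq=0$. Q.E.D.

In the classical theorem, and in [13], one summand is exempt from continuity. The next proposition shows when this is permissible for real convex functions on $K$.

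**PROPOSITION 7.** *If $K$ has the Dini property, then $(\mathrm{MR}_A)$ is true at every point whenever $f_1$ is continuous and convex and $f_2$ is any real convex function on $K$. Otherwise, at each $x\in K$ it is false for some continuous convex $f_1$ and some bounded l.s.c. affine $f_2$.*

*Proof.* Assume the Dini property. Let $a\in\partial_A(f_1+f_2)(x)$, and insert $\varphi$ between the functions (5) by Lemma 1. By (A2), $\varphi$ is the limit of a decreasing net $(b_\alpha)$ in $A(K)$.

If this convergence were not uniform, there would be $\varepsilon>0$ and $\alpha_1\le\alpha_2\le\cdots$ with $\|b_{\alpha_n}-b_{\alpha_{n+1}}\|>\varepsilon$. These differences form a positive series, contrary to the Dini property. So $\varphi\in A(K)$, and $a=\varphi+(a-\varphi)$ is the required decomposition.

Now let a positive series fail to converge uniformly. Its sum $U$ is bounded, l.s.c. and affine, and it is discontinuous by Dini's theorem. Take $f_1$ from Lemma 3 with $\varphi=-U$, and put $f_2=U$. Then $0\in\partial_A(f_1+f_2)(x)$. But $c\in\partial_Af_1(x)$ and $-c\in\partial_Af_2(x)$ would force $c=U(x)-U$, which is discontinuous. Q.E.D.

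The following theorem gives a lower bound on the size of any set on which $(\mathrm{MR}_A)$ holds without the Dini property.

**THEOREM 8.** *If $(\mathrm{MR}_A)$ holds on $K$, then $K$ has the Dini property or contains a homeomorphic copy of $\beta\mathbb N$.*

*Proof.* Let $\sum u_n$ be a positive series that does not converge uniformly. We use a blocking argument of the kind introduced by James [10]. The numbers $\sup_K\sum_{n\ge m}u_n$ decrease to a positive limit, which we normalize to be $1$. Discard finitely many terms and group the rest into consecutive finite blocks. In this way we obtain a positive series $\sum v_k$ and points $y_k\in K$ with

$$\sum_kv_k\le1.1\ \text{ on }K,\qquad v_k(y_k)\ge0.9.$$

The set $C=\{(v_k(y))_k\mid y\in K\}\subset\ell^1$ is bounded and convex. It is compact for coordinatewise convergence, and hence norm closed. By the Bishop–Phelps theorem [4], the functionals attaining their supremum on a nonempty bounded closed convex subset of a real Banach space are norm dense in the dual. So there are numbers $1\le\theta_k\le1.1$ such that $\sum\theta_kv_k$ attains its supremum $\sigma\le1.21$ at some $x\in K$.

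For every $N\subset\mathbb N$, the nest

$$a_n=\sum_{k\le n,\ k\in N}\theta_kv_k,\qquad b_n=\sigma-\sum_{k\le n,\ k\notin N}\theta_kv_k$$

closes at $x$. By Theorem 4 it has an interpolant $c_N$, and

$$c_N(y_k)\ge0.9\quad(k\in N),\qquad c_N(y_k)\le0.31\quad(k\notin N).$$

Distinct ultrafilters on $\mathbb N$ contain complementary sets. Therefore the continuous extension of $k\mapsto y_k$ to $\beta\mathbb N$ is injective, and so it is an embedding. Q.E.D.

*Remark.* An infinite-dimensional unital $C^*$-algebra contains a sequence of mutually orthogonal positive elements of norm one, so its state space lacks the Dini property. If the algebra is separable, the state space is metrizable, and Theorem 8 shows that (MR) does not hold on it. In the infinite-dimensional positive cases of Theorems 5 and 6, Proposition 7 shows that neither summand can be exempted from continuity.

We do not know whether, for general $K$, the validity of $(\mathrm{MR}_A)$ on $K$ forces interpolation also for nests that close at no point.

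## 4. QUALIFICATION CONDITIONS IN DUAL BANACH SPACES

In this section $Z$ is a real Banach space and $E=(Z^*,w^*)$, so subgradients belong to $Z$. The affine hull of $K$ is a translate of $L(K)=\operatorname{span}(K-K)$. For a subspace $L\subset Z^*$, we write $L_\perp$ for its annihilator in $Z$. The next lemma is a standard consequence of the closed range theorem.

**LEMMA 9.** *Condition (3) holds if and only if $L(K)$ is norm closed. In that case $L(K)$ is $w^*$-closed and $A_x$ is isomorphic to $Z/L(K)_\perp$.*

*Proof.* The bounded operator $R_x\colon Z\to A_x$ has kernel $L(K)_\perp$, and it has dense range by (A1). Its adjoint sends evaluation at $y$ to $y-x$. By (A3), the range of the adjoint is $L(K)$. The closed range theorem shows that surjectivity of $R_x$, norm closedness of $L(K)$ and $w^*$-closedness of $L(K)$ are equivalent. Q.E.D.

**THEOREM 10.** *Let $K$ denote a nonempty $w^*$-compact convex subset of $Z^*$.*

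(i) *If (MR) holds at some point of $K$, then $L(K)$ is norm closed.*

(ii) *If $K$ has a norm interior point relative to its affine hull, then (MR) holds on $K$.*

(iii) *Let $L$ be a $w^*$-closed subspace of $Z^*$. Then (MR) holds on every $K$ with $L(K)=L$ if and only if $Z/L_\perp$ contains no isomorphic copy of $c_0$.*

*In (ii), and in the sufficiency part of (iii), one summand may be any real convex function on $K$.*

*Proof.* (i) This follows from Theorem 4(ii) and Lemma 9.

(ii) Let $x$ be a relative interior point. The norm closed set $K-x$ contains a ball of $L(K)$, and hence a ball of its closure. So $L(K)$ is closed and (3) holds.

Since $K$ is bounded, there is $\delta>0$ with $x-\delta(y-x)\in K$ for all $y\in K$. For nonnegative $u\in A(K)$ this gives $(1+\delta)u(x)-\delta u(y)\ge0$, whence $\|u\|\le(1+\delta^{-1})u(x)$. Thus $K$ has the Dini property, and Proposition 7 applies.

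(iii) Suppose that $Z/L_\perp$ contains no copy of $c_0$ and that $L(K)=L$. Fix $x\in K$. By Lemma 9, (3) holds and $A_x$ contains no copy of $c_0$. If $\sum u_n$ is a positive series, then (A3) shows that $\sum(u_n-u_n(x))$ is weakly unconditionally Cauchy in $A_x$. In a Banach space without $c_0$, such a series converges in norm (Bessaga and Pełczyński [3]). So $K$ has the Dini property, and Proposition 7 applies.

For the converse, we may replace $Z$ by $Z/L_\perp$ and assume $L=Z^*$. This changes neither the topology of $L$ nor the restrictions to $L$ of the available functionals. Let $J\colon c_0\to Z$ be an isomorphic embedding, and let $B$ be the closed unit ball of $Z^*$. Choose $r$ so that $J^*(rB)$ contains the unit ball of $\ell^1$, and put

$$K=\{y\in(r+1)B\mid J^*y\in\Delta\}.$$

This set is $w^*$-compact and convex. It contains $B\cap\ker J^*$, and $J^*K=\Delta$ spans $\ell^1$. Hence $L(K)=Z^*$.

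Choose $y_n\in rB$ with $J^*y_n=e_n$, and let $f_i=h_i\circ J^*$, where $h_1,h_2$ are the functions (1). Then $0\in\partial(f_1+f_2)(y_1)$. Suppose that $z\in\partial f_1(y_1)$ and $-z\in\partial f_2(y_1)$. For $v\in B\cap\ker J^*$, the segment from $y_1$ to $y_n+v$ lies in $K$, and (2) gives

$$\langle y_n+v-y_1,z\rangle=\eta_n\qquad(n\ge2).$$

Thus $z$ annihilates $\ker J^*$. As $Jc_0$ is closed, $z=J\xi$ for some $\xi\in c_0$. Then $\xi_n-\xi_1=\eta_n$ for $n\ge2$, a contradiction. Q.E.D.

**COROLLARY 11.** (i) *(MR) holds on every $w^*$-compact convex set with affine hull $Z^*$ if and only if $Z$ contains no copy of $c_0$.*

(ii) *(MR) holds on every $w^*$-compact convex subset of $Z^*$ with norm closed affine hull if and only if $Z^*$ contains no copy of $\ell^1$.*

*Proof.* Part (i) is the case $L=Z^*$ of Theorem 10(iii). For (ii), by the same theorem and Lemma 9, we must check that some quotient of $Z$ contains $c_0$ exactly when $Z^*$ contains $\ell^1$.

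If a quotient $Y$ contains $c_0$, then $Y^*\subset Z^*$ maps onto $\ell^1$. It contains $\ell^1$ by the lifting property.

Conversely, let $W\subset Z^*$ be isomorphic to $\ell^1$. Suppose that $W$ contains a normalized $w^*$-null sequence. This sequence has no norm convergent subsequence. By the theorems of Schur and Rosenthal, it has a subsequence $(y_n)$ equivalent to the unit vector basis of $\ell^1$. The operator $z\mapsto(\langle y_n,z\rangle)_n$ maps $Z$ onto $c_0$, since its adjoint is an isomorphic embedding.

In the remaining case we use the theorem of Hagler and Johnson [9]: if an infinite-dimensional closed subspace of $Z^*$ contains no normalized $w^*$-null sequence, then $Z$ contains a copy of $\ell^1$. Let $N$ be the kernel of a bounded linear map of this copy onto $c_0$. Then $Z/N$ contains $c_0$. Q.E.D.

## 5. SUM FORMULA AND KUHN–TUCKER TYPE CONDITION FOR SET FUNCTIONS

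Let $(X,\Gamma,\mu)$ be an atomless measure space with $0<\mu(X)<\infty$. We take $Z=L^1$ and identify sets with their characteristic functions in $L^\infty$. The $w^*$-closure of $\Gamma$ is $\{f\mid0\le f\le1\}$ [6, Corollary 3.6].

Following [13], a *Morris sequence* for $(\Omega,\Lambda,\lambda)\in\Gamma\times\Gamma\times[0,1]$ has the form $V_k=\Omega_k\cup\Lambda_k\cup(\Omega\cap\Lambda)$, where

$$\chi_{\Omega_k}\xrightarrow{w^*}\lambda\chi_{\Omega\setminus\Lambda},\qquad\chi_{\Lambda_k}\xrightarrow{w^*}(1-\lambda)\chi_{\Lambda\setminus\Omega}.$$

Such sequences exist, and they converge to $\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$ [14]. A family $\mathscr S$ is *convex* if every Morris sequence with $\Omega,\Lambda\in\mathscr S$ has a subsequence in $\mathscr S$. Then $\bar{\mathscr S}$ is $w^*$-compact and convex. We do not require $\varnothing\in\mathscr S$, and we impose no normalization at $\varnothing$.

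A function $F\colon\mathscr S\to\mathbb R$ is *convex* if each such triple has a Morris sequence in $\mathscr S$ with

$$\limsup F(V_k)\le\lambda F(\Omega)+(1-\lambda)F(\Lambda).$$

Its subdifferential $\partial F(\Omega)$ consists of the $g\in L^1$ such that $\langle\chi_\Lambda-\chi_\Omega,g\rangle\le F(\Lambda)-F(\Omega)$ for all $\Lambda\in\mathscr S$.

Let $\mathcal C(\mathscr S)$ be the class of convex set functions $F$ that have a $w^*$-continuous extension $\bar F$ to $\bar{\mathscr S}$. In [13, Proposition 3(iii)] this extension is inferred from continuity on $\mathscr S$. We assume it explicitly, since continuity on a dense set does not by itself give an extension. Passing to limits shows that $\mathcal C(\mathscr S)$ consists exactly of the restrictions of the $w^*$-continuous convex functions on $\bar{\mathscr S}$. As in [13, Lemma 8], density gives

$$\partial F(\Omega)=\partial\bar F(\chi_\Omega)\qquad(\Omega\in\mathscr S).\tag{7}$$

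For $F,G_1,\dots,G_m\in\mathcal C(\mathscr S)$ consider the problem

$$\text{minimize }F(\Omega)\quad\text{over }\Omega\in\mathscr S\text{ with }G_j(\Omega)\le0,\ j=1,\dots,m.\tag{P}$$

*Slater's condition* means that all the constraints are strict at some member of $\mathscr S$. The *Kuhn–Tucker condition* at $\Omega^*$ means that there are $\lambda_j\ge0$ with

$$\lambda_jG_j(\Omega^*)=0\ \text{ for all }j,\qquad 0\in\partial F(\Omega^*)+\sum_{\lambda_j>0}\lambda_j\,\partial G_j(\Omega^*).\tag{8}$$

The normal cone to $\mathscr S$ that appears in [13, Theorem 11] is absorbed by $\partial F(\Omega^*)$.

**THEOREM 12.** *For a nonempty convex family $\mathscr S$ the following are equivalent.*

(a) *The affine hull of $\bar{\mathscr S}$ is norm closed in $L^\infty$.*

(b) *(MR) holds on $\bar{\mathscr S}$, with subgradients in $L^1$.*

(c) *$\partial(F_1+\cdots+F_n)(\Omega)=\partial F_1(\Omega)+\cdots+\partial F_n(\Omega)$ for all $n$, all $F_i\in\mathcal C(\mathscr S)$ and all $\Omega\in\mathscr S$.*

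(d) *Whenever (P) has data in $\mathcal C(\mathscr S)$ and satisfies Slater's condition, each of its solutions satisfies (8).*

*Proof.* (a) ⇒ (b). Let $L=L(\bar{\mathscr S})$, and let $S$ be the essential union of the sets $\Omega\setminus\Lambda$ with $\Omega,\Lambda\in\mathscr S$. We claim that

$$L_\perp=\{g\in L^1\mid g=0\text{ a.e. on }S\}.\tag{9}$$

A function $g$ belongs to $L_\perp$ exactly when $\int_\Omega g\,d\mu$ is constant on $\mathscr S$. This gives the inclusion $\supset$.

Suppose that $g\in L_\perp$ does not vanish a.e. on some $\Omega\setminus\Lambda$. Choose $N_k\subset\Omega\setminus\Lambda$ with $0<\mu(N_k)\to0$ on which $g$ has one strict sign. Then $\Omega\setminus N_k$ is a Morris sequence for $(\Omega,\Lambda,1)$, so one of its terms belongs to $\mathscr S$. For this term $\int_{N_k}g\,d\mu=0$, a contradiction. This proves (9).

Hence $L^1/L_\perp=L^1(S)$. This space is weakly sequentially complete, so it contains no copy of $c_0$. Now apply Lemma 9 and Theorem 10(iii).

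(b) ⇒ (c). Use (7) and induction.

(c) ⇒ (d). Let $\Omega^*$ solve (P). Then it also solves the extended problem on $\bar{\mathscr S}$. Indeed, a feasible point of $\bar{\mathscr S}$ with smaller objective value could be moved slightly toward a Slater point to make all constraints strict. It could then be approximated by a feasible member of $\mathscr S$ with value below $F(\Omega^*)$.

The Lagrange multiplier theorem for convex programs now gives $\lambda_j\ge0$ such that $\lambda_jG_j(\Omega^*)=0$ and $\Omega^*$ minimizes $F+\sum\lambda_jG_j$. Apply (c) to this sum.

(d) ⇒ (a). Let $a\in A(\bar{\mathscr S})$ be nonconstant, and choose $\Omega,\Lambda\in\mathscr S$ with $a(\Omega)<a(\Lambda)$. A Morris sequence for $(\Omega,\Lambda,\frac12)$ provides $V\in\mathscr S$ with $a(\Omega)<a(V)<a(\Lambda)$. Subtract a constant so that $a(V)=0$.

Then $V$ minimizes $a$ subject to $-a\le0$, and $\Lambda$ is a Slater point. By (8), there are $\lambda\ge0$ and $g\in L^1$, with $g=0$ if $\lambda=0$, such that

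$$\lambda a(W)\le\langle\chi_W-\chi_V,g\rangle\le a(W)\qquad(W\in\mathscr S).$$

Since $a$ takes both signs on $\mathscr S$, we have $\lambda=1$, and equality holds throughout. By density this proves (3), and Lemma 9 gives (a). Q.E.D.

We close with three examples. In the first two, $X$ is partitioned into sets $I_1,I_2,\dots$ of positive measure, and $\mu_n$ is the normalized restriction of $\mu$ to $I_n$.

**EXAMPLE 1.** *Condition (a) is strictly weaker than the existence of a relative interior point.*

Choose independent symmetric $\pm1$-valued functions $r_{n1},\dots,r_{nn}$ on $(I_n,\mu_n)$, extended by zero, and put $l_{ni}(f)=\int fr_{ni}\,d\mu_n$. Let $\mathscr S$ consist of the sets $\Omega$ that contain all but finitely many $I_n$ and satisfy

$$l_{ni}(\chi_\Omega)>-1/n\qquad(1\le i\le n,\ n\ge1).$$

All terms of a Morris sequence for two members of $\mathscr S$ contain every $I_n$ beyond a fixed index, and $l_{ni}$ vanishes on them for those $n$. The finitely many remaining inequalities hold eventually by $w^*$-convergence. So $\mathscr S$ is convex.

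The closure $\bar{\mathscr S}$ contains every $f$ with $0\le f\le1$ and all $l_{ni}(f)\ge0$. To see this, replace $f$ by $1$ outside $I_1\cup\dots\cup I_m$, approximate it by characteristic functions on that union, and let $m\to\infty$.

Let $\|w\|_\infty\le1$. Bessel's inequality gives $\sum_il_{ni}(w)^2\le1$, and Khintchine's inequality gives $\|\alpha\|_2\le2\|\sum_i\alpha_ir_{ni}\|_{L^1(\mu_n)}$. Hence the functional

$$\sum_i\alpha_ir_{ni}\mapsto\sum_i\alpha_i|l_{ni}(w)|$$

has norm at most $2$ on its domain in $L^1(\mu_n)$. Applying the Hahn–Banach theorem on each $I_n$, we obtain $v\in L^\infty$ with $\|v\|_\infty\le2$ and $l_{ni}(v)=|l_{ni}(w)|$ for all $n,i$. Both $\frac12+\frac16(v+w)$ and $\frac12+\frac16v$ belong to $\bar{\mathscr S}$. Therefore $L(\bar{\mathscr S})=L^\infty$, and (a) holds.

On the other hand, let $f\in\bar{\mathscr S}$ and $n\ge1$. Bessel's inequality gives an index $i$ with $l_{ni}(f)\le n^{-1/2}$. Then $l_{ni}(f-3n^{-1/2}r_{ni})<-1/n$, so $f$ is within $3n^{-1/2}$ of a point outside $\bar{\mathscr S}$. Thus $\bar{\mathscr S}$ has no relative interior point.

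**EXAMPLE 2.** *A convex family need not satisfy (a).*

Let $\mathscr S$ consist of the sets $\Omega$ that contain all but finitely many $I_n$ and satisfy $\mu_n(I_n\setminus\Omega)<1/n$ for every $n$. This family is convex as in Example 1, and $S=X$. If (a) held, then (9) and Lemma 9 would give $L(\bar{\mathscr S})=L^\infty$. But every $w\in L(\bar{\mathscr S})$ satisfies $\int|w|\,d\mu_n\to0$, which excludes the constant $1$.

**EXAMPLE 3.** *The implication (a) ⇒ (c) fails if the family is only required to contain some Morris sequence for each triple.*

Let $X=[0,1]^2$ with Lebesgue measure, let $r_n$ be the Rademacher functions, and put $Qf(s)=\int_0^1f(s,\tau)\,d\tau$. The map $t\mapsto\sum t_nr_n$ is a $w^*$-continuous isometry of $\ell^1$ onto a closed subspace $H$ of $L^\infty[0,1]$. So the set

$$K=\Bigl\{f\ \Big|\ 0\le f\le1,\ \ 2Qf-1=\sum t_nr_n\text{ for some }t=t(f)\in\Delta\Bigr\}$$

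is $w^*$-compact and convex, and $f\mapsto t(f)$ is affine and $w^*$-continuous. The set $K$ contains $\frac12+w$ whenever $Qw=0$ and $\|w\|_\infty\le\frac12$. It also contains $\frac12+\frac12\sum t_nr_n(s)$ for $t\in\Delta$. Hence $L(K)=Q^{-1}(H)$ is closed. Put $\mathscr S=\{\Omega\mid\chi_\Omega\in K\}$.

Given $D\in\Gamma$ and $0\le f\le\chi_D$, divide each vertical segment of $X$ into $k$ equal pieces. In each piece retain the lowest part of $D$ whose length equals the integral of $f$ over that piece. The resulting measurable sets $D_k\subset D$ satisfy $Q\chi_{D_k}=Qf$. Testing against continuous functions shows that $\chi_{D_k}\to f$ in the $w^*$-topology.

With $D=X$, this construction gives $\bar{\mathscr S}=K$. Applied to $\lambda\chi_{\Omega\setminus\Lambda}$ on $\Omega\setminus\Lambda$ and to $(1-\lambda)\chi_{\Lambda\setminus\Omega}$ on $\Lambda\setminus\Omega$, it gives a Morris sequence in $\mathscr S$ for every triple with $\Omega,\Lambda\in\mathscr S$.

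Finally, put $F_i(\Omega)=h_i(t(\chi_\Omega))$ and $B_n=\{(s,\tau)\mid r_n(s)=1\}$. Then $F_i\in\mathcal C(\mathscr S)$, $t(\chi_{B_n})=e_n$, and $0\in\partial(F_1+F_2)(B_1)$. If $g\in\partial F_1(B_1)$ and $-g\in\partial F_2(B_1)$, then (7) and (2) give

$$\langle\chi_{B_n}-\chi_{B_1},g\rangle=\eta_n\qquad(n\ge2).$$

The left side converges because $\chi_{B_n}\to\frac12$ in the $w^*$-topology, and the right side does not. Hence (c) fails.
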